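# A Short Proof of Almost Sure Synchronization for Stochastic Binary Vertex-Triggering over Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javed, Poveda, and Chen showed that pulse-coupled oscillators with a common period $T$, running a stochastic binary vertex-triggering algorithm over a rooted digraph, synchronize almost surely. Their theorem includes uniform global asymptotic stability in probability and an explicit geometric tail bound for the synchronization time. We give a short, self-contained proof of the whole theorem. The initial state determines a root and a list of equally spaced times. The network synchronizes if the agents at successive depths broadcast at these times and all agents are silent in between. Each step prescribes only $N$ random draws, where $N$ is the number of agents. No auxiliary hybrid system or invariance principle is needed. The resulting tail bound is stronger than the original one: it does not depend on the resetting thresholds, and its time scale is $T$ times the depth of the digraph.

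**Index Terms.** Pulse-coupled oscillators; synchronization; stochastic hybrid systems.

## I. Introduction

This paper concerns $N\ge 2$ pulse-coupled oscillators (PCOs), or agents, placed at the vertices of a directed graph (digraph). Agent $i$ carries a state $\tau_i\in[0,1]$, which grows at the common rate

$$\dot\tau_i=1/T,\qquad T>0. \tag{1}$$

An agent that reaches $1$ *fires*, that is, it returns to $0$. With probability $p\in(0,1)$ it also sends a *pulse* to all of its out-neighbors. A recipient $j$ compares its state with a threshold $r_j\in(0,1)$ and moves to a point of

$$\mathcal R_j(\tau_j)=\begin{cases}\{0\},&\tau_j<r_j,\\ \{0,1\},&\tau_j=r_j,\\ \{1\},&\tau_j>r_j.\end{cases} \tag{2}$$

This is the stochastic binary vertex-triggering algorithm of Javed, Poveda, and Chen [1]. Their main result [1, Thm. 4.2] applies to every rooted digraph. It states that the set of synchronized states is uniformly globally asymptotically stable in probability, and it bounds the tail of the time $T_{\rm sync}$ needed to reach that set. We reprove this result under the same assumptions. For a rooted digraph of depth $d$, the proof gives

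$$\mathbb P(T_{\rm sync}>n\,dT)\le\Big(1-\big(p(1-p)^{d-1}\big)^{N^2}\Big)^n,\qquad n\ge1,$$

which implies the bound stated in [1].

Random pulses have been used to synchronize PCOs in several earlier works. First, Klinglmayr et al. [3], [4] proved almost sure convergence for other update rules, over connected undirected graphs and strongly connected digraphs. Next, Lyu [5] treated finite-state oscillators with random reception on connected graphs, by showing that synchrony can be reached with positive probability from every state. Our proof follows the same general principle. Closer to the present model, [2] studied rule (2) over rooted digraphs with an independent coin for each edge. That paper also bounded the deterministic convergence time over rooted acyclic digraphs in terms of the depth.

The closest work is [1] itself, which contains the only earlier proof of the theorem that we know. That proof prescribes a "synchronization string" of subgraphs, indexed by the number of jumps. A block of the string can begin anywhere in an oscillation, even in the middle of a cascade of firings. The analysis uses an auxiliary hybrid system with a counter, upper and lower bounds on the number of jumps per period, and an induction through nested sets of partially synchronized states. A stochastic hybrid invariance principle then gives asymptotic stability.

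Our method is to index the favorable event by continuous time instead. Among the roots, one with the largest initial state reaches $1$ at a *deterministic* time $s$. We ask the agents at depth $q$ from this root to broadcast at time $s+qT$, and we ask all agents to be silent strictly between these times. Whenever we inspect the network, the agents that matter are all exactly at $1$ or all exactly at $0$. The analysis of the string is thereby replaced by two inequalities, (7) and (8) below, and stability is checked from its definition.

Several ingredients come from [1], [2], and we reprove them in the form needed. They are the minimum time between firings, the monotonicity of the spread of the agents on the circle, the fact that some root reaches $1$ within a period, propagation by depth, and the restart argument. Inspecting a network when a reference oscillator fires goes back at least to Mirollo and Strogatz [6].

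Section II fixes the model and the definitions. Section III gives two facts that hold on every sample path, and Section IV proves the theorem. Section V discusses two examples, and Section VI concludes.

**Notations.** We write $|\tau|_{\mathcal A}$ for the Euclidean distance from $\tau$ to a compact set $\mathcal A$, and $|S|$ for the size of a finite set $S$. The vectors of zeros and of ones in $\mathbb R^N$ are $\mathbf 0_N$ and $\mathbf 1_N$. We set $\underline r:=\min_i r_i$. Statement numbers in [1] refer to its arXiv version.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-arcs on $\mathcal V=\{1,\dots,N\}$. Pulses travel from $i$ to $j$ when $(i,j)\in\mathcal E$. A *root* is a vertex from which every vertex can be reached, and $\mathcal G$ is *rooted* if it has one. Every in-neighbor of a root is again a root.

The *depth* of a vertex with respect to a root is its directed distance from that root. The largest depth, over all roots and all vertices, is $\operatorname{dep}(\mathcal G)$.

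### B. Hybrid Dynamical System with Random Inputs

We use the stochastic hybrid system $\mathcal H_S(p,r,\mathcal G)$ of [1]; see [7] for the general framework. The state flows by (1) in $C:=[0,1]^N$ and jumps from $D:=\{\tau\in C:\max_i\tau_i=1\}$. The random inputs are independent *draws* $v_1,v_2,\dots\in\{0,1\}^N$, each with independent Bernoulli$(p)$ entries.

At the $k$th jump, one agent $i$ with $\tau_i=1$ fires. If the $i$th entry of $v_k$ is $1$, each out-neighbor $j$ of $i$ moves to a point of $\mathcal R_j(\tau_j)$. All other states are unchanged.

In [1], this rule is stated where exactly one agent is at $1$, and its graph is then closed. The result is the rule above, because each $\mathcal R_j$ has a closed graph and is constant near $1$. The draws in [1] omit the entries of agents without out-neighbors. Including these entries can only enlarge the class of solutions.

A sample path is written $\tau(t,k)$, where $t$ is the elapsed time and $k$ is the number of jumps made. A *random solution* starts from a fixed state in $C$ and is causal: its part with at most $k$ jumps is determined by $v_1,\dots,v_k$. Thus the choice of the firing agent, and the choice in (2), may depend on the current draw and on all earlier ones.

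A random solution is *maximal* if it has no proper extension. A sample path is *non-trivial* if its domain has more than one point, and *complete* if its domain is unbounded. It is *uniformly non-Zeno* if, for some $h,K>0$, every time interval of length $h$ contains at most $K$ jumps.

### C. Stability and Convergence Notions

The synchronization set and the *sync-time* of a solution are

$$\mathcal A_s:=\{c\mathbf 1_N:c\in[0,1]\}\cup\{0,1\}^N,\qquad T_{\rm sync}:=\inf\{t:\tau(t,k)\in\mathcal A_s\text{ for some }k\}.$$

The stability notions concern the following statement: every random solution with $|\tau(0,0)|_{\mathcal A_s}\le\delta$ satisfies

$$\mathbb P\big(|\tau(t,k)|_{\mathcal A_s}<\varepsilon\ \text{ for all }(t,k)\in\operatorname{dom}\tau\text{ with }t+k\ge\gamma\big)\ge1-\alpha. \tag{3}$$

**Definition 2.1.** The set $\mathcal A_s$ is *uniformly globally asymptotically stable in probability* (UGASp) if it has the following three properties.

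1. *Lyapunov stability:* for all $\varepsilon,\alpha>0$, the statement holds with $\gamma=0$ and some $\delta>0$.
2. *Lagrange stability:* for all $\delta,\alpha>0$, it holds with $\gamma=0$ and some $\varepsilon>0$.
3. *Attractivity:* for all $\delta,\varepsilon,\alpha>0$, it holds with some $\gamma\ge0$.

**Definition 2.2** ([1, Def. 4.1]). The triplet $(p,r,\mathcal G)$ is a *sync-triplet* if an almost surely non-trivial random solution starts from each point of $C$, all maximal random solutions are almost surely complete and uniformly non-Zeno, and $\mathcal A_s$ is UGASp.

## III. Deterministic Properties of the Resetting Algorithm

The two lemmas of this section hold for every digraph and every outcome of the draws.

### A. Well-Posedness

**Lemma 3.1.** *A closed time interval of length $h\ge0$ contains at most $N(1+h/(\underline rT))$ jumps. In particular, at most $N$ jumps occur at any one time. Moreover, every initial state, and every random solution, can be extended to a random solution whose sample paths are all defined for all $t\ge0$.*

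*Proof.* Firing leaves an agent at $0$, and no jump raises a state that is below its threshold. Two firings of one agent are therefore at least $\underline rT$ apart, which gives the bound.

Wherever a sample path stops, continue it as follows. Outside $D$, flow. In $D$, fire the lowest-numbered agent at $1$, choosing $0$ whenever (2) offers a choice. This rule is causal and keeps the state in $C$. It produces infinitely many jumps, so $t\to\infty$ by the bound. ∎

### B. Stability Analysis

**Lemma 3.2.** *A sample path that enters $\mathcal A_s$ stays there. For each $\varepsilon>0$ there is a $\delta>0$ such that $|\tau(0,0)|_{\mathcal A_s}\le\delta$ implies $|\tau(t,k)|_{\mathcal A_s}<\varepsilon$ along every sample path.*

*Proof.* Place the agents on the circle $\mathbb R/\mathbb Z$, and let $W(\tau):=\max_{i,j}\operatorname{dist}(\tau_i-\tau_j,\mathbb Z)$ be the diameter of the occupied set. This function is continuous on $C$ and vanishes exactly on $\mathcal A_s$. A flow rotates the occupied set. A jump moves agents only to the point already occupied by the firing agent. Hence $W$ never increases, and the first claim follows.

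By compactness, there is a $c>0$ such that $W\ge c$ wherever $|\tau|_{\mathcal A_s}\ge\varepsilon$. By uniform continuity, there is a $\delta>0$ such that $W<c$ wherever $|\tau|_{\mathcal A_s}\le\delta$. This $\delta$ gives the second claim. ∎

## IV. Global Synchronization with Probability One

### A. Main Result

**Theorem 4.1.** *Let $p\in(0,1)$, let $r\in(0,1)^N$, and let $\mathcal G$ be a rooted digraph on $N\ge2$ vertices. Put*

$$d:=\operatorname{dep}(\mathcal G),\qquad \eta:=\big(p(1-p)^{d-1}\big)^{N^2}.$$

*Then $(p,r,\mathcal G)$ is a sync-triplet. Every maximal random solution, from any initial state, satisfies*

$$\mathbb P(T_{\rm sync}>n\,dT)\le(1-\eta)^n,\qquad n\ge1. \tag{4}$$

*In particular, with $\ell^*:=N(\lfloor1/\underline r\rfloor+1)$, $T^*:=(d\ell^*+1)T$, and $\rho:=1-(p(1-p)^{d-1})^{N\ell^*}$,*

$$\mathbb P(T_{\rm sync}>nT^*)\le\rho^n,\qquad n\ge1. \tag{5}$$

**Remark 4.1.** The sync-triplet property and (5) together are [1, Thm. 4.2]. The tail bound there is likewise to be read for maximal solutions, since a truncated solution may stop before it synchronizes. For $N=1$, every state is already synchronized.

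### B. Proof of the Main Result

Fix a maximal random solution. By Lemma 3.1, it is defined for all $t\ge0$. For a deterministic time $t$, let $t^-$ and $t^+$ denote the moments before and after all jumps at time $t$. Formally, let $\kappa(t^-)$ and $\kappa(t^+)$ count the jumps in $[0,t)$ and in $[0,t]$, and set $\tau(t^\pm):=\tau(t,\kappa(t^\pm))$. Since no flow is possible from $D$,

$$\text{no agent is at }1\text{ at }t^+. \tag{6}$$

The state jumps exactly when it is in $D$, so the time of jump $k+1$ is determined by $v_1,\dots,v_k$. The same draws therefore determine whether $\kappa(t^\pm)=k$ and, if so, the path up to $t^\pm$. Conditioning on $\kappa(t^\pm)=k$ and on the values of these draws gives the following fact.

> **(F)** Given the history up to $t^-$, or up to $t^+$, the subsequent draws are independent and have their original law.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, every maximal random solution satisfies $\mathbb P\big(\tau((dT)^+)\in\mathcal A_s\big)\ge\eta$.*

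*Proof.* Among the roots, choose one with the largest initial state. Call it $i^*$, and set

$$s_q:=\big(1-\tau_{i^*}(0,0)+q\big)T,\qquad q\ge0.$$

These times are deterministic. Only roots can send pulses to roots, so all roots simply flow until one of them fires. Hence no root fires before $s_0$, and $\tau_{i^*}(s_0^-)=1$.

Let $\mathcal V_q$ be the possibly empty set of vertices of depth $q$ with respect to $i^*$. Put $\mathcal U_q:=\mathcal V_0\cup\dots\cup\mathcal V_q$, so that $\mathcal U_d=\mathcal V$. Consider the events

$$A_q:=\{\tau_j(s_q^-)=1\text{ for all }j\in\mathcal U_q\},\qquad B_q:=\{\tau_j(s_q^+)=0\text{ for all }j\in\mathcal U_{q+1}\}.$$

We have shown that $\mathbb P(A_0)=1$.

*Broadcast.* Suppose that $A_q$ holds, and that each of the $N$ draws following $s_q^-$ has a $1$ in every entry indexed by $\mathcal V_q$. An agent at $1$ stays there until it fires, so by (6) every agent of $\mathcal U_q$ fires at time $s_q$. At most $N$ jumps occur at that time, so every agent of $\mathcal V_q$ sends a pulse. Thus every agent of $\mathcal U_{q+1}$ fires or receives a pulse, which puts its state in $\{0,1\}$. Further jumps keep the state in $\{0,1\}$, and by (6) it ends at $0$. So $B_q$ holds, and (F) gives

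$$\mathbb P(B_q)\ge p^{N|\mathcal V_q|}\,\mathbb P(A_q). \tag{7}$$

*Silence.* Suppose that $B_q$ holds, and that the $N$ draws following $s_q^+$ all equal $\mathbf 0_N$. An agent that receives no pulse needs time $T$ between firings. So no agent can fire twice in the open interval $(s_q,s_{q+1})$ unless a pulse has already been sent in that interval. The first pulse in the interval would therefore come from one of its first $N$ jumps, and the zero draws exclude this. With no pulse in the interval, the agents of $\mathcal U_{q+1}$ flow from $0$ to $1$. So $A_{q+1}$ holds, and (F) gives

$$\mathbb P(A_{q+1})\ge(1-p)^{N^2}\,\mathbb P(B_q). \tag{8}$$

Apply (7) and (8) alternately, starting from $A_0$. Since $\sum_q|\mathcal V_q|=N$,

$$\mathbb P(B_{d-1})\ge p^{N^2}(1-p)^{N^2(d-1)}=\eta.$$

On $B_{d-1}$ we have $\tau(s_{d-1}^+)=\mathbf 0_N$. As $s_{d-1}\le dT$, Lemma 3.2 completes the proof. ∎

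*Proof of Theorem 4.1.* Let $E_n:=\{\tau((ndT)^+)\notin\mathcal A_s\}$ for $n\ge0$. By Lemma 3.2, $E_{n+1}\subseteq E_n$. Given the history up to $(ndT)^+$, fact (F) shows that the rest of the solution is a maximal random solution from a fixed state. Applying Lemma 4.2 to it yields $\mathbb P(E_{n+1})\le(1-\eta)\mathbb P(E_n)$. Therefore

$$\mathbb P(T_{\rm sync}>ndT)\le\mathbb P(E_n)\le(1-\eta)^n,$$

which is (4). Since $\ell^*\ge N$, we have $T^*\ge dT$ and $\rho\ge1-\eta$, so (5) follows.

It remains to check Definition 2.2. Lemma 3.1 gives existence, completeness, and the uniform non-Zeno property. Lemma 3.2 gives Lyapunov stability, and Lagrange stability holds because $C$ is bounded.

For attractivity, it suffices by Lemma 3.1 to consider maximal solutions. Given $\alpha>0$, choose $n$ with $(1-\eta)^n\le\alpha$, and choose $\gamma>ndT+N(1+nd/\underline r)$. By Lemma 3.1, $t+k\ge\gamma$ forces $t>ndT$. Outside $E_n$, the state lies in $\mathcal A_s$ at all such times. Hence (3) holds for all $\delta,\varepsilon>0$. ∎

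**Remark 4.2.** Suppose that agent $i$ has its own pulse probability $p_i\in[\underline p,\overline p]\subset(0,1)$. Replace $p$ by $\underline p$ in (7) and by $\overline p$ in (8). The same proof gives the sync-triplet property and (4) with $\eta=(\underline p(1-\overline p)^{d-1})^{N^2}$. This covers the extension in [1, Rem. 4.1].

## V. Two Examples

Neither example is needed for the proof.

*Path digraphs.* The time $dT$ in (4) cannot be shortened in general. Take the path $1\to2\to\dots\to N$, for which $d=N-1$. Start agent $1$ at $0$ and all other agents at some $a\in(0,\underline r)$.

Suppose that at $(qT)^+$ the agents $1,\dots,m$ are at $0$ and the others are at $a$. During the next period, the agents beyond $m$ fire together, and their pulses reach only one another. They are back at $a$ when agents $1,\dots,m$ fire. At that time agent $m+1$ may be reset to $0$, but it does not fire. So $m$ grows by at most one per period, and $T_{\rm sync}\ge dT$ on every sample path.

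*Complete digraphs.* Here $d=1$, so the constant $\rho$ contains no factor $1-p$. The synchronization string of [1] asks one agent to transmit and all others to be silent for $\ell^*$ draws. Its probability is $(p(1-p)^{N-1})^{\ell^*}$. For $p>1/2$, this is smaller than the lower bound $p^{N\ell^*}$ asserted in [1, Lem. 4.4]. The computation there equates the number of vertices of non-maximal depth with the number of vertices that have out-neighbors, and here these numbers are $1$ and $N$.

Theorem 4.1 shows that the stated constant $\rho$ is nevertheless valid. The broadcast step requires no agent to be silent, because additional pulses at time $s_q$ do no harm.

## VI. Conclusion

We have given an elementary proof of the synchronization theorem of [1] for PCOs with a common period over rooted digraphs. Once the favorable event is tied to the clock of a leading root, it splits into alternating broadcast and silence steps, each controlled by $N$ draws. The argument allows every causal way of resolving simultaneous firings and threshold ties. It yields a tail bound that does not depend on the thresholds, on a time scale $\operatorname{dep}(\mathcal G)\,T$ that cannot be shortened for path digraphs.
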